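# Repro Samples for the High-dimensional Logistic Model: Coverage without a Signal Condition from Polynomially Many Draws

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when, and after how many artificial draws, the repro samples algorithm of Hou, Zhang, Wang and Xie (2024) finds the support of an $s$-sparse logistic model. Their weak-signal guarantee assumes a lower bound on the signal strength and needs at least order $2^n$ draws. We improve it in both respects. First, we remove the signal condition. Second, for a class of designs that includes the well-conditioned centered log-concave laws, we show that $p^{O(s)}$ draws suffice when $p\ge n\gtrsim(s\log p)^2$ and the signal norm is bounded, however small the nonzero coefficients are. If only $k$ coefficients are weak, $p^{O(k)}(2k)^{O(s)}$ draws suffice, while every method needs $p^{\Omega(k)}$ candidate models. We also treat smaller samples and unknown sparsity, and we show that without a design condition exponentially many draws can be necessary.

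## 1 Introduction

Inference for the support of a high-dimensional logistic model is difficult because small coefficients cannot be told apart from zeros. Hou et al. (2024) approach it through the repro samples framework of Xie and Wang (2022). They generate $d$ artificial noise vectors, fit a sparse classifier with each, and collect the selected supports in a candidate set. All their confidence statements rest on this set containing the true support.

Their Theorem 1 proves the inclusion under two requirements. One is a signal strength condition, whose removal they pose as an open problem. The other is $d\gtrsim2^n$, so that more data call for exponentially more simulation. We analyze the same algorithm and obtain the following results.

1. For general designs, coverage as $d\to\infty$ needs no lower bound on the coefficients. Our bound is never worse than theirs (Theorem 1).
2. Under a condition on low-dimensional projections of the design, $p^{O(s)}$ draws suffice, again with no signal condition. The number of draws adapts to the number of weak coefficients (Theorem 2, the main result).
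3. With this number of draws, all candidate models contain the strong covariates (Theorem 3).
4. The exponent $s\log p$ has the optimal order, and the design condition cannot simply be dropped (Theorem 4).

### 1.1 Related works

The closest work besides Hou et al. (2024) is their extension to misspecified models (Hou et al., 2025). Its Theorem 1 retains a signal condition and, in the logistic model, also needs $d\gtrsim2^n$. Its Theorem 2 bounds the size of the candidate set, but is uninformative once $\log d\ge n/8$. For Gaussian linear models, Wang et al. (2022) require only identifiability, with a number of draws exponential in $n$.

Coverage without a signal condition can also be obtained by other constructions. One can list all models, or combine the likelihood ratio bound of Chardon et al. (2026) with a union bound over supports. These constructions say nothing about the repro samples algorithm.

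Each draw solves a perturbed version of the maximum score problem of Manski (1975). Its cube-root behavior is due to Kim and Pollard (1990) and, in high dimensions, to Mukherjee et al. (2021). Our Theorem 3 adapts that theory, using localization as in Massart and Nédélec (2006). Our design condition and wedge estimates are modeled on Balcan and Long (2013) and Diakonikolas et al. (2020). Change of measure is the usual way to bound a small probability from below. The new ingredient here is a multiscale tilt of the artificial noise whose cost does not grow with $n$ when $n\le p$.

### 1.2 Organization

Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 discusses their limits. Appendix A contains the proofs.

## 2 Preliminaries

### 2.1 Notation

Let $n,p\ge3$ and $L=\log(n\vee p)$. Fix $a\ge1$ and put $\delta=(n\vee p)^{-a}$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\lesssim$ depend only on $a$ and on the constant $K$ of Assumption 1. Unnumbered constants may change between occurrences.

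### 2.2 Model Set-up

We observe $n$ independent copies $(X_i,y_i)$ of
$$y=\mathbb 1\{X^\top\beta_0+\epsilon>0\},$$
where $\epsilon$ is standard logistic and independent of $X\in\mathbb R^p$. Let $\tau_0=\operatorname{supp}(\beta_0)$, $s=|\tau_0|\ge1$ and $z=2y-1$. The function $\mu(X)=\mathbb E(z\mid X)=\tanh(X^\top\beta_0/2)$ has the sign of $X^\top\beta_0$ and satisfies
$$\tfrac13\min\{|X^\top\beta_0|,1\}\le|\mu(X)|\le\tfrac12|X^\top\beta_0|.\tag{1}$$

### 2.3 Repro Samples Method

For $\theta=(\beta,\sigma)$ and $W=(X,\epsilon^*)$, let $f_\theta(W)=1$ if $\theta^\top W>0$ and $f_\theta(W)=-1$ otherwise. Given a noise vector $\epsilon^*\in\mathbb R^n$, the number of errors of $\theta$ is
$$N(\theta)=\sum_{i=1}^n\mathbb 1\{f_\theta(X_i,\epsilon_i^*)\ne z_i\}.$$

**Algorithm 1** (Hou et al., 2024). The inputs are the data, a sparsity bound $\bar s\ge s$ and an integer $d$.

1. Draw $d$ independent vectors $\epsilon^*$ with i.i.d. standard logistic entries.
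2. For each, compute $\hat\tau(\epsilon^*)=\arg\min_{|\tau|\le\bar s}\ \min_{\operatorname{supp}(\beta)\subset\tau,\ \sigma\ge0}N(\beta,\sigma)$.
3. Return the set $\mathcal C$ of the models obtained.

We break ties in favor of smaller models, and then by any fixed rule.

Hou et al. (2024) analyze the case $\bar s=s$. Call $\tau$ *wrong* if $|\tau|\le s$ and $\tau\ne\tau_0$. Let $P_{\rm or}$ be the probability that some wrong model makes no error when given the true noise. Their Theorem 1 bounds $\mathbb P(\tau_0\notin\mathcal C)$ by two terms. The first is an upper bound for $P_{\rm or}$, which is small if every wrong $\tau$ satisfies
$$\inf_{\beta_\tau,\,\sigma\ge0}\mathbb P\big(y\ne\mathbb 1\{X_\tau^\top\beta_\tau+\sigma\epsilon>0\}\big)\gtrsim\frac1n\min\Big\{|\tau_0\setminus\tau|\log p+(|\tau|+1)\log\frac n{|\tau|+1},\ (|\tau|+1)\log p\Big\}.\tag{S}$$
The second has the form $(1-x^n)^d$ with $x\le1/2$, so it is at least $1-d2^{-n}$.

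## 3 Method and Theory

### 3.1 Coverage under a general design

We first show that (S) is not needed when $d$ is unlimited. Let $\eta_0=\mathbb E(1-|\mu(X)|)/2$ be the Bayes error.

**Theorem 1.** *Let $\bar s=s$. Then $\lim_{d\to\infty}\mathbb P(\tau_0\notin\mathcal C)\le P_{\rm or}$. If $\mathbb P(v^\top X=0)=0$ for every nonzero $2s$-sparse $v$, then also*
$$\lim_{d\to\infty}\mathbb P(\tau_0\notin\mathcal C)\le\exp(CsL-n\eta_0/4),$$
*where $C$ is absolute.*

### 3.2 Number of repro samples

Algorithm 1 is invariant under rescaling of the covariates, so we normalize $\Sigma=\mathbb EXX^\top$ to have unit diagonal. Put $R=(\beta_0^\top\Sigma\beta_0)^{1/2}$.

**Assumption 1.** *For every $S\supset\tau_0$ with $|S\setminus\tau_0|\le\bar s$, we have $\lambda_{\min}(\Sigma_{SS})\ge\lambda>0$. Moreover, if $m\le3$ and $v_1,\dots,v_m$ are $\Sigma$-orthonormal and supported on $S$, then $(v_1^\top X,\dots,v_m^\top X)$ has a density $g$ with*
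$$K^{-1}\mathbb 1\{\|x\|_2\le K^{-1}\}\le g(x)\le K(1+\|x\|_2)^{-m-3}.$$

Every centered log-concave law satisfies the density condition with an absolute $K$. Indeed, these projections are isotropic and log-concave, so their densities are at least $c$ on the ball of radius $1/9$ and at most $Ce^{-c\|x\|_2}$ (Lovász and Vempala, 2007; Kim and Samworth, 2016). This includes the Gaussian designs simulated by Hou et al. (2024). Multivariate $t$ laws with at least three degrees of freedom also qualify.

For a sufficiently large constant $C_1$, define a threshold and the number of coefficients below it:
$$\gamma(t)=\frac{C_1}{\sqrt\lambda}\Big(\frac{Rt}n\Big)^{1/3},\qquad k(t)=\big|\{j\in\tau_0:|\beta_{0,j}|<\gamma(t)\}\big|.$$

**Theorem 2.** *Under Assumption 1, there are constants $C_0,C$ such that*
$$\mathbb P(\tau_0\notin\mathcal C)\le\delta$$
*in each of the following cases.*

*(1) $\bar s=s$, $n\ge C_0(1+R)(sL)^2/\lambda$ and, with $k=k(sL)\vee1$,*
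$$\log d\ge C\{kL+s\log(2k)\}\log(2/\lambda).$$

*(2) $\bar s\ge s$, $n\ge C_0(1+R)\bar sL$ and*
$$\log d\ge C\,\bar sL\log(2\nu/\lambda),$$
*where $\nu=s$ if $\bar s=s$, and $\nu=n\vee p$ otherwise.*

Neither case imposes a lower bound on any coefficient. Suppose $p\ge n$ and $\lambda\asymp1$. Since $k\le s$, case (1) shows that $p^{O(s)}$ draws suffice, and that $p^{O(k)}$ suffice when $s$ is fixed. Case (2) allows $n$ of order $\bar s\log p$ and needs only an upper bound on $s$.

**Remark 1** (Why few draws suffice). The earlier proof waits for a draw that puts all $n$ observations on the correct side of the true classifier. We only need one classifier supported on $\tau_0$ to beat its competitors. A competitor at angle $u$ disagrees with it on about $nu$ observations. If these competitors have complexity $D$, their chance advantage is about $\sqrt{nuD}$. We offset this by moving that many observations to just inside the correct side of the boundary. Raising a count of mean $nu$ by $\sqrt{nuD}$ has probability $e^{-O(D)}$, whatever $n$ is. The proof does this at each dyadic angle.

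**Remark 2.** Some upper bound on $R$ is needed. If a proper submodel of $\tau_0$ separates the sample, then $\tau_0$ is never returned.

**Remark 3.** Theorems 2 and 3 use the link only through the sign of $\mu$ and (1), where $1/3$ may be any positive constant. After rescaling $\beta_0$, they therefore also hold for probit data.

### 3.3 Size of the candidate set and inference

**Theorem 3.** *Let Assumption 1 hold, put $t_d=\bar sL+\log d$, and suppose $Rt_d\le n$. With probability at least $1-\delta$, every model in $\mathcal C$ contains every $j$ with $|\beta_{0,j}|\ge\gamma(t_d)$. If $\bar s=s$, then on this event $|\mathcal C|\le(p+1)^{k(t_d)}$, and $\mathcal C=\{\tau_0\}$ when $k(t_d)=0$.*

When $\lambda\asymp1$, the smallest $d$ allowed by Theorem 2(1) has $t_d\asymp sL$. Coverage and size are then controlled at the same $d$, with thresholds of the same order.

A union bound transfers Theorem 2 to inference.

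**Corollary 1.** *Assume either case of Theorem 2. If a test accepts $\tau_0$ with probability at least $\alpha$, the accepted members of $\mathcal C$ contain $\tau_0$ with probability at least $\alpha-\delta$. If $\Gamma(\tau_0)$ covers a function of $\beta_0$ with probability at least $\alpha$, then $\bigcup_{\tau\in\mathcal C}\Gamma(\tau)$ covers it with probability at least $\alpha-\delta$.*

Theorems 3 and 4 of Hou et al. (2024) use their conditions on the signal and on $d$ only through this union bound. The conditions of Theorem 2 can therefore replace them.

### 3.4 Lower bounds

**Theorem 4.** *(1) Let $X\sim N(0,I_p)$ and $1\le k\le s<p$. Fix $\beta'$ with support $S'$ of size $s-k$, put $p'=p-s+k$, and let*
$$0<b^2\le\min\{1/k,\ n^{-1}\log(p'/k)\}.$$
*Consider the parameters $\beta'+b\mathbf 1_T$, where $|T|=k$ and $T\cap S'=\emptyset$. If a possibly randomized procedure returns at most $d$ models and includes the true support with probability at least $1/2$ for each of these parameters, then $d\ge\frac14(p'/k)^{k/2}$.*

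*(2) Prescribe any constant in (S). There is $c>0$ and, for all large $n$, a logistic model with $p=n^2$, $\bar s=s=1$, $R\asymp1$ and $\lambda\asymp1$ that satisfies (S), for which Algorithm 1 has*
$$\mathbb P(\tau_0\in\mathcal C)\le o(1)+de^{-cn}.$$

Take $k=s$ in part (1). For the standard Gaussian design with $R\le1$ and $p\ge n\gtrsim(s\log p)^2$, the number of draws needed for uniform coverage is therefore
$$d=\exp\{\Theta(s\log p)\}.$$
More generally, for this design and sample size the exponents in Theorems 2(1) and 4(1) have the same order whenever $s\log(2k)\lesssim k\log p$. Part (2) shows that an exponential number of draws is unavoidable under (S) alone.

## 4 Conclusions and Discussions

The repro samples candidate set covers the true logistic model without a signal strength condition. For regular designs, the exponent in the number of draws is of the same order as that of the shortest valid list of models.

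The results concern exact minimization of the 0-1 loss, as does the earlier theory, and do not cover the convex surrogates used in practice. Assumption 1 excludes an intercept and discrete covariates, and the constants are not optimized. We do not know whether the term $s\log(2k)$ or the extra logarithm in Theorem 2(2) is necessary. Finally, Theorem 4(1) concerns coefficients of order at most $\sqrt{\log p/n}$, whereas $k(t)$ counts all coefficients below a cube-root threshold.

## A Proofs

Throughout, $A=\bar sL$. Under $\mathbb P$, the artificial noise is logistic and independent of the data.

### A.1 Auxiliary results

The first lemma follows from the relative deviation bounds of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). The second is Talagrand's inequality (Bousquet, 2002).

**Lemma 1.** *Suppose a class of sets picks out at most $e^\Delta$ subsets of any $2n$ points. Let $n_F$ be the number of points of an i.i.d. sample of size $n$ that lie in $F$. With probability at least $1-8e^{-t}$, all $F$ in the class satisfy*
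$$\tfrac12nP(F)-2(\Delta+t)\le n_F\le2nP(F)+4(\Delta+t).$$

Every class used below is built from at most two halfspaces with $2\bar s$-sparse $\beta$. Sauer's lemma and a count of supports give $\Delta\lesssim A$.

**Lemma 2.** *For an i.i.d. sample $(\zeta_i)_{i\le n}$, let $Z=\sup_g|\sum_i(g(\zeta_i)-\mathbb Eg)|$ over a class with $|g|\le1$ and $\mathbb Eg^2\le v$. With probability at least $1-e^{-t}$, $Z\le C(\mathbb EZ+\sqrt{nvt}+t)$.*

In the rest of this subsection Assumption 1 holds. We may take $K\ge4$, and we put $c_0=1/K$. For $S$ as in the assumption, give $V_S=\mathbb R^S\times\mathbb R$ the Euclidean norm
$$\|\theta\|^2=\beta^\top\Sigma\beta+\sigma^2.$$
Let $\Theta=\bigcup_SV_S$, $r(\theta)=|\operatorname{supp}(\beta)\setminus\tau_0|$ and $\theta_0=(\beta_0/R,0)$. Angles refer to this norm, with the convention $\angle(0,\theta)=\pi/2$.

Any three vectors of $V_S$ lie in a subspace with an orthonormal basis $(v_1,0),\dots,(v_m,0),(0,1)$, where $1\le m\le3$. In these coordinates $\theta^\top W=\langle\theta,\xi\rangle$, with $\xi=(v_1^\top X,\dots,v_m^\top X,\epsilon^*)$. By independence, the density of $\xi$ satisfies
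$$c\,\mathbb 1\{\|x\|_2\le c_0\}\le g_\xi(x)\le C(1+\|x\|_2)^{-m-3}.\tag{2}$$
In particular, $\theta^\top W$ has density at most $C$ for every unit $\theta\in\Theta$.

**Lemma 3.** *Let $w(X)\in[1/2,1]$ and $\mathcal E(\theta)=\mathbb E[w|\mu|\mathbb 1\{f_\theta\ne f_{\theta_0}\}]$.*

*(a) For $\theta,\theta',v\in V_S$,*
$$\mathbb P(f_\theta\ne f_{\theta'})\le C\angle(\theta,\theta'),\qquad\mathbb E\big[|v^\top W|\mathbb 1\{f_\theta\ne f_{\theta'}\}\big]\le C\|v\|\angle(\theta,\theta').$$

*(b) For $\theta\in\Theta$ and $u=\angle(\theta,\theta_0)$, we have $\mathcal E(\theta)\ge cu\min\{Ru,1\}$.*

*(c) For $\theta\in\Theta$ and $\theta^*\in V_{\tau_0}$, we have $\mathcal E(\theta)-\mathcal E(\theta^*)\ge-CR\|\theta^*-\theta_0\|\angle(\theta,\theta^*)$.*

*Proof.* (a) For nonzero $\theta,\theta'$, the disagreement region is a cone occupying a fraction $\angle(\theta,\theta')/\pi$ of the sphere. Integrate the upper bound in (2) in polar coordinates, using $\int_0^\infty x^m(1+x)^{-m-2}dx<\infty$. If either vector is zero, the bounds are immediate.

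(b) Use polar coordinates in a plane containing $\theta_0$ at angle $0$ and $\theta$ at angle $u$. Consider the points with polar angle in $(\pi/2+u/4,\pi/2+u/2)$, radius in $(c_0/4,c_0/2)$, and remaining coordinates of norm at most $c_0/2$. By (2), this set has probability at least $cu$. On it, $f_\theta\ne f_{\theta_0}$ and $|\theta_0^\top W|\ge cu$. Now apply (1). For $\theta=0$, use the set $\{c_0/4<\theta_0^\top W<c_0/2\}$.

(c) The difference is at least $-\mathbb E[|\mu|\mathbb 1\{f_{\theta^*}\ne f_{\theta_0}\}\mathbb 1\{f_\theta\ne f_{\theta^*}\}]$. Where $f_{\theta^*}\ne f_{\theta_0}$, we have $|\mu|\le R|\theta_0^\top W|\le R|(\theta^*-\theta_0)^\top W|$. Apply (a). ∎

Since $z$ and $\epsilon^*$ are independent given $X$, the weighted risk $\mathbb E[w\mathbb 1\{f_\theta\ne z\}]$ equals $\mathcal E(\theta)$ plus a constant.

**Lemma 4.** *Let $(W_i,z_i,B_i)$ be i.i.d., where $(W_i,z_i)$ has law $\mathbb P$ and $B_i\in\{0,1\}$. Fix a nonzero $\theta^*\in V_{\tau_0}$ and put*
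$$G(\theta)=\sum_i(1-B_i)\big[\mathbb 1\{f_\theta(W_i)\ne z_i\}-\mathbb 1\{f_{\theta^*}(W_i)\ne z_i\}\big].$$
*For $t\ge L$, with probability at least $1-e^{-t}$, all $\theta\in\Theta$ satisfy*
$$|G(\theta)-\mathbb EG(\theta)|\le C\Big\{\sqrt{n\angle(\theta,\theta^*)\,(s+r(\theta)L+t)}+A+t\Big\}.$$

*Proof.* Fix $S$ with $|S\setminus\tau_0|=r$, let $m=s+r+1$, and fix $u\le\pi$. Let $Z$ be the supremum of $|G-\mathbb EG|$ over unit vectors of $V_S$ within angle $u$ of $\theta^*$.

By Lemmas 1 and 3(a), outside an event of probability $1/n$, any two $\theta,\theta'\in V_S$ disagree on at most $C(n\angle(\theta,\theta')+A)$ observations. Symmetrize with Rademacher signs and condition on the sample. The exceptional event contributes at most a constant to $\mathbb EZ$.

Off that event, we chain from $\theta^*$ along $u2^{-l}$-nets of the spherical cap, which have size at most $(C2^l)^m$. Stop at the first $l\ge0$ with $nu2^{-l}\le A$. Each link at level $l\ge1$ has at most $Cnu2^{-l}$ nonzero terms, and the remainder has at most $CA$. The maximal inequality for Rademacher sums gives
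$$\mathbb EZ\lesssim\sum_{l\ge1}\sqrt{nu2^{-l}\,ml}+A\lesssim\sqrt{num}+A.$$

Apply Lemma 2 with $v=Cu$ and with $C(t+rL)$ in place of $t$. Take a union bound over $r$, over the at most $p^r$ sets $S$, and over $u=\pi2^{-i}$ for $0\le i\le\lceil\log_2n\rceil$. Angles below the smallest radius are absorbed by the term $A+t$. Hoeffding's inequality handles $\theta=0$. ∎

### A.2 Proof of Theorem 1

Put $x^0=(z_iX_i^\top\beta_0)_{i\le n}$. For each wrong $\tau$, define
$$\mathcal K_\tau=\{x\in\mathbb R^n:\text{some }\beta\text{ supported in }\tau\text{ has }z_iX_i^\top\beta\ge x_i\text{ for all }i\}.$$
This cone is polyhedral, hence closed. Let $\mathcal B$ be the event that, for some wrong $\tau$, either $x^0\in\mathcal K_\tau$ or $\tau$ attains zero errors with $\sigma=0$.

Off $\mathcal B$, some neighborhood of $x^0$ misses every $\mathcal K_\tau$. With positive conditional probability, the vector $(-z_i\epsilon_i^*)_i$ lies in this neighborhood and is strictly below $x^0$ in each coordinate. Then $(\beta_0,1)$ makes no error. Every wrong model makes an error, since zero errors with $\sigma>0$ would put the vector in $\mathcal K_\tau$. By dominated convergence, the limit in the theorem is at most $\mathbb P(\mathcal B)$.

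On $\mathcal B$, a wrong model makes no error with the true noise, so $\mathbb P(\mathcal B)\le P_{\rm or}$.

Also, on $\mathcal B$, either all $y_i=0$ or some nonzero $2s$-sparse $v$ has $z_iX_i^\top v\ge0$ for all $i$. To see this, take $v=\beta-\beta_0$ or $v=\beta$ in the two cases defining $\mathcal B$. Thus the sample misses $\{y=1\}$ or one of the sets $\{zX^\top v<0\}$. Under the stated condition, each of these has probability at least $\eta_0$. Lemma 1 gives $\mathbb P(\mathcal B)\le8e^{\Delta-n\eta_0/4}$. ∎

### A.3 Proof of Theorem 2

We construct a law $\mathbb Q$ that leaves the data distribution unchanged and under which one draw selects $\tau_0$ with high probability. We then bound $d\mathbb Q/d\mathbb P$.

In case (1), set
$$D=\max\{s,kL\},\qquad D_j=\max\{s,\ L,\ kL\min(1,2^{-j}/\lambda)\}.$$
In case (2), set $k=s$ and $D=D_j=A$. In both cases, $2^{-j}D\le D_j\le D_0=D\le A$. Define
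$$H=\Big(\frac A{nR^2}\Big)^{1/3},\qquad h=\min\Big\{1,\Big(\frac D{nR^2}\Big)^{1/3}\Big\}.$$
Then $nh=\min\{n,(n/R)^{2/3}D^{1/3}\}$, and the sample size conditions give
$$h\le H,\qquad RH\le1,\qquad nh\ge C_0^{2/3}A,\qquad nRh^2\le\sqrt{nhD}.\tag{3}$$
The last inequality is an equality if $h<1$. Likewise, $nRH^2=\sqrt{nHA}$.

**Step 1: the target classifier.** Put $b=h/\sqrt k$ and $I=\{j\in\tau_0:|\beta_{0,j}|<Rb\}$. Then $|I|\le k$; in case (1) this holds because $Rb\le RH\le\gamma(A)$. Averaging over signs shows that some $\omega\in\{\pm1\}^I$, extended by zeros, has $\omega^\top\Sigma\omega\le k$. Define
$$\beta^*=\beta_0/R+2b\omega,\qquad\theta^*=(\beta^*,h).$$
Then $\operatorname{supp}(\beta^*)=\tau_0$ and $\min_{j\in\tau_0}|\beta^*_j|\ge b$. Also $\|\theta^*-\theta_0\|\le\sqrt5h$ and $\|\theta^*\|\ge\max\{h,1-2h\}$, so
$$\tfrac13\le\|\theta^*\|\le4,\qquad\angle(\theta^*,\theta_0)\le\pi\sqrt5\,h\le8h.$$

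For $\theta\in\Theta$, write $u=\angle(\theta,\theta^*)$ and $m(\theta)=|\tau_0\setminus\operatorname{supp}(\beta)|$. The distance from $\theta^*$ to $\mathbb R\theta$ equals $\|\theta^*\|\sin u$ and is at least $b\sqrt{\lambda m(\theta)}$. Hence
$$u\ge\frac h4\sqrt{\frac{\lambda\,m(\theta)}k}.\tag{4}$$

Let $J=\lceil\log_2(8\sqrt{k/\lambda})\rceil$. If $\bar s>s$, increase $J$ by $\lceil C_3L\rceil$, where $C_3$ is a large constant. Put $u_j=2^{-j}h$ for $0\le j\le J$. By (4),
$$u\le u_J\quad\Longrightarrow\quad\operatorname{supp}(\beta)\supset\tau_0.\tag{5}$$

**Step 2: the tilted noise.** For a large constant $C_2$, let
$$M_j=C_2\sqrt{nu_jD_j}\quad(j<J),\qquad M_J=C_2A,\qquad\rho_j=\frac{M_j}{nh},\qquad\rho=\sum_{j=0}^J\rho_j.$$
By (3), $\rho\le5C_2C_0^{-1/3}$. We choose $C_0$ after $C_2$ so that $\rho\le1/2$. The constants $c,C$ in Steps 3 and 4 do not depend on $C_0$ or $C_2$.

With $c_1=c_0/40$, define a slab and disjoint windows:
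$$\mathcal S=\{|X^\top\beta^*|\le h\},\qquad\mathcal W_j=\mathcal S\cap\{c_1u_j/2<z\,\theta^{*\top}W\le c_1u_j\}.$$
We have $\mathbb P(\mathcal S)\le Ch$. This is trivial for $h>1/4$. Otherwise $\|(\beta^*,0)\|\ge1/2$ and the density bound applies.

Start from logistic noises $\epsilon_i^*$. Independently for each $i$ with $X_i\in\mathcal S$, choose level $j$ with probability $\rho_j$, and no level with probability $1-\rho$. If level $j$ is chosen, replace $\epsilon_i^*$ by
$$\frac{z_iU_i-X_i^\top\beta^*}h,\qquad U_i\sim{\rm Unif}(c_1u_j/2,\,c_1u_j].$$
Call such an observation *pinned*, and let $B_i$ indicate this event. Let $\mathbb Q$ be the resulting law.

Write $\phi$ for the logistic density. The likelihood ratio of one triple $(X,z,\epsilon^*)$ under $\mathbb Q$ relative to $\mathbb P$ is
$$q=1-\rho\mathbb 1_{\mathcal S}+\sum_{j=0}^Jg_j,\qquad g_j=\frac{2h\rho_j}{c_1u_j\,\phi(\epsilon^*)}\mathbb 1_{\mathcal W_j}.$$
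On $\mathcal W_j$ we have $|\epsilon^*|\le2$, so $g_j\asymp M_j/(nu_j)$ there. Since $\mathbb E(g_j\mid X,z)=\rho_j\mathbb 1_{\mathcal S}$,
$$n\mathbb Eg_j\lesssim M_j,\qquad n\mathbb Eg_j^2\lesssim\frac{M_j^2}{nu_j}.\tag{6}$$

The classifier $\theta^*$ is correct on every pinned observation. Therefore, under $\mathbb Q$,
$$N(\theta)-N(\theta^*)=F(\theta)+G(\theta),$$
where $F(\theta)\ge0$ counts the pinned observations misclassified by $\theta$. The process $G$ is that of Lemma 4, computed from the noises before replacement.

**Step 3: the pinned observations.** We claim that
$$\mathbb P(\mathcal W_j,\ f_\theta\ne z)\ge cu_j\qquad\text{whenever }u\ge u_j/2.\tag{7}$$
Put $\bar\theta=\theta^*/\|\theta^*\|$ and use the coordinates of (2) for $\theta_0,\theta^*,\theta$. Write $\theta/\|\theta\|=\bar\theta\cos u+v\sin u$ with a unit vector $v\perp\bar\theta$. If $\theta=0$, take any such $v$. Consider the region where
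$$c_1u_j/2<\theta^{*\top}W\le c_1u_j,\qquad-c_0/2<v^\top W<-c_0/4,$$
and the remaining coordinates have norm at most $c_0/2$. It lies in the ball of radius $c_0$, so it has probability at least $cu_j$. On it,
$$|X^\top\beta^*|\le(c_1+c_0)h\le h,\qquad|X^\top\beta_0|\le R(c_1+3c_0)h\le1.$$
Hence $X\in\mathcal S$ and, by (1), $z=1$ has conditional probability at least $1/4$.

It remains to check that $f_\theta=-1$ on this region. This is clear if $\theta=0$ or $u>\pi/2$. Otherwise,
$$\frac{\theta^\top W}{\|\theta\|}\le3c_1u_j-\frac{c_0u}{2\pi}\le c_0u_j\Big(\frac3{40}-\frac1{4\pi}\Big)<0.$$
This proves (7).

Now $\mathbb E_{\mathbb Q}F(\theta)=n\sum_j\mathbb E[g_j\mathbb 1\{f_\theta\ne z\}]$. By (7) and Lemma 1, with $\mathbb Q$-probability at least $1-\delta/16$,
$$F(\theta)\ge c\sum_{j:\,u_j\le2u}M_j-CA\qquad\text{for all }\theta\in\Theta.\tag{8}$$

**Step 4: the other observations.** Work on the event of Lemma 4 with $t=\log(16/\delta)$. With $w=1-\rho\mathbb 1_{\mathcal S}$, we have $\mathbb EG(\theta)=n\{\mathcal E(\theta)-\mathcal E(\theta^*)\}$. Lemma 3(c) with $\theta=\theta_0$ gives $\mathcal E(\theta^*)\le CRh^2$.

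Let $\|\beta\|_0\le\bar s$ and $u>u_J$. Take $j=0$ if $u>h/2$, and otherwise take $j<J$ with $u_j/2<u\le u_j$. We show that
$$G(\theta)\ge-C\big(\sqrt{nu_jD_j}+A\big).\tag{9}$$
Write $u'=\angle(\theta,\theta_0)$, so that $|u-u'|\le8h$.

Suppose first that we are in case (1) and $\beta_l=0$ for some $l$ with $|\beta_{0,l}|\ge\gamma(A)$. Then
$$u'\ge\sin u'\ge\sqrt\lambda\,|\beta_{0,l}|/R\ge C_1H,$$
and $u\le9u'$. Lemmas 3(b) and 4, with (3), give
$$G(\theta)\ge\sqrt{nHA}\,\Big\{c\frac{u'}H-C\sqrt{\frac{u'}H}-C\Big\}-CA.$$
For large $C_1$ the expression in braces is positive, and (9) follows.

In all remaining situations, $s+r(\theta)L+t\lesssim D_j$. This is immediate in case (2). In case (1), we have $r(\theta)\le m(\theta)\le k$, and for $j\ge1$ inequality (4) also gives $m(\theta)\le16k4^{-j}/\lambda$. Consequently,
$$G(\theta)\ge\mathbb EG(\theta)-C\big(\sqrt{nuD_j}+A\big).$$

If $u\le16h$, then $u\le16u_j$. Lemma 3(c) and (3) yield
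$$\mathbb EG(\theta)\ge-CnRhu_j\ge-C2^{-j}\sqrt{nhD}\ge-C\sqrt{nu_jD_j},$$
which gives (9).

If $u>16h$, then $j=0$, $h<1$ and $u'\ge u/2$. Lemma 3(b) and the equality in (3) yield
$$G(\theta)\ge\sqrt{nhD}\,\Big\{c\frac uh-C\sqrt{\frac uh}-C\Big\}-CA.$$
The expression in braces is bounded below by a constant, so (9) holds again.

**Step 5: selection under $\mathbb Q$.** For $\theta$ and $j$ as in Step 4, the sum in (8) contains $M_j$ and $M_J$. Choose $C_2$ large. Then (8) and (9) give $N(\theta)>N(\theta^*)$ for every feasible $\theta$ with $u>u_J$. By (5), every minimizing model contains $\tau_0$. If $\bar s=s$, this proves $\hat\tau=\tau_0$.

If $\bar s>s$, we must also show that $\tau_0$ attains the minimum. Using the noises before replacement, put $Z_i^2=X_i^\top\Sigma^+X_i+\epsilon_i^{*2}$, where $\Sigma^+$ is the pseudoinverse. Then $\mathbb EZ_i^2\le p+4$, and almost surely $|v^\top W_i|\le\|v\|Z_i$ for all $v\in\Theta$. Splitting according to whether $Z_i\le u_J^{-1/2}$ gives
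$$\mathbb P\big(|\bar\theta^\top W_i|\le u_JZ_i\text{ for some }i\big)\le n\{C\sqrt{u_J}+(p+4)u_J\}\le\delta/16$$
for large $C_3$. Off this event, $u\le u_J$ implies $G(\theta)=0$ and hence $N(\theta)\ge N(\theta^*)$. So $\tau_0$ is the unique smallest minimizing model.

In both situations, $\mathbb Q(\hat\tau\ne\tau_0)\le3\delta/16$.

**Step 6: the likelihood ratio.** Let $\Lambda=\prod_iq_i=d\mathbb Q/d\mathbb P$. We show that
$$\mathbb Q(\log\Lambda>t_*)\le\delta/16,\tag{10}$$
where $t_*=C\{kL+s\log(2k)\}\log(2/\lambda)$ in case (1), and $t_*=CA\log(2\nu/\lambda)$ in case (2).

Given $(X,z)$, the variable $q-1$ is $\sum_jg_j$ minus its mean. The windows are disjoint, so $\mathbb E_{\mathbb Q}q=\mathbb Eq^2\le1+\sum_j\mathbb Eg_j^2$. By (6),
$$\log\mathbb E_{\mathbb Q}\Lambda\lesssim\sum_{j<J}D_j+\frac{A^2}{nu_J}.\tag{11}$$

In case (1),
$$\sum_{j<J}D_j\le J(s+L)+kL\{\log_2(1/\lambda)+3\}\lesssim\{kL+s\log(2k)\}\log(2/\lambda).$$
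Since $D\ge k$ and $D^2\ge kA$, the sample size condition gives
$$nh\ge\min\big\{A^2/\lambda,\ (A^2/\lambda)^{2/3}D^{1/3}\big\}\ge\frac{A^2}D\sqrt{\frac k\lambda}.$$
As $u_J\ge h\sqrt{\lambda/k}/16$, the last term of (11) is at most $16D$. Markov's inequality proves (10).

In case (2), $J\lesssim\log(2\nu/\lambda)$. If $nu_J\ge A$, the right side of (11) is at most $(J+1)A$, and (10) follows in the same way.

If $nu_J<A$, we use a lower moment. Put $g'=\sum_{j<J}g_j$. On $\mathcal W_J$ we have $q\le C2^J$, so $q^{1/J}\le C$. Using concavity off $\mathcal W_J$, we obtain
$$q^{1/J}\le1+J^{-1}(g'-\rho\mathbb 1_{\mathcal S})+C\mathbb 1_{\mathcal W_J}.$$
Since $qg'\le g'+g'^2$ and $\mathbb Eg'\le\rho\,\mathbb P(\mathcal S)$, inequality (6) gives
$$\mathbb E_{\mathbb Q}(g'-\rho\mathbb 1_{\mathcal S})\le\mathbb Eg'^2\lesssim JA/n.$$
Also, $\mathbb Q(\mathcal W_J)\le\mathbb P(\mathcal W_J)+\mathbb Eg_J\lesssim u_J+A/n\lesssim A/n$. Hence $\log\mathbb E_{\mathbb Q}\Lambda^{1/J}\lesssim A$, and Markov's inequality again gives (10).

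**Step 7: return to logistic noise.** The event $\mathcal G=\{\hat\tau=\tau_0,\ \Lambda\le e^{t_*}\}$ has $\mathbb Q(\mathcal G^c)\le\delta/4$. The data have the same law under $\mathbb P$ and $\mathbb Q$. By Markov's inequality, with probability at least $1-\delta/2$ they satisfy $\mathbb Q(\mathcal G\mid\text{data})\ge1/2$. For such data,
$$\mathbb P(\hat\tau=\tau_0\mid\text{data})\ge e^{-t_*}\,\mathbb Q(\mathcal G\mid\text{data})\ge\tfrac12e^{-t_*}.$$
The draws are independent given the data, so
$$\mathbb P(\tau_0\notin\mathcal C)\le\delta/2+\exp(-de^{-t_*}/2).$$
This is at most $\delta$ once $d\ge2e^{t_*}\log(2/\delta)$, which the stated conditions on $d$ ensure. ∎

### A.4 Proof of Theorem 3

Apply Lemma 4 to each draw with $\theta^*=\theta_0$, $B_i=0$ and $t=\log(d/\delta)$. Put $H=(t_d/(nR^2))^{1/3}$. Then $RH\le1$ and $t_d\le\sqrt{nHt_d}=nRH^2$. By Lemma 3(b), with probability at least $1-\delta$, all draws and all $\theta\in\Theta$ with $u=\angle(\theta,\theta_0)\ge H$ satisfy
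$$N(\theta)-N(\theta_0)\ge\sqrt{nHt_d}\,\Big\{c\frac uH-C\sqrt{\frac uH}-C\Big\}.$$
If $\beta_j=0$ and $|\beta_{0,j}|\ge\gamma(t_d)$, then $u\ge\sqrt\lambda|\beta_{0,j}|/R\ge C_1H$. The right side is then positive for large $C_1$. Since $\theta_0$ is feasible, such a $\theta$ is not a minimizer.

When $\bar s=s$, a candidate model has at most $k(t_d)$ further elements, which gives the remaining claims. ∎

### A.5 Proof of Theorem 4

**Part (1).** Let $P_0$ and $P_T$ be the laws of the sample under $\beta'$ and $\beta'+b\mathbf 1_T$. Put $\psi(x)=\log(1+e^x)$. The likelihood ratio of a Bernoulli law with logit $x+t$ to one with logit $x$ has second moment
$$e^{\psi(x+2t)-2\psi(x+t)+\psi(x)}\le e^{t^2/4}$$
under the latter. Here $t=bX^\top\mathbf 1_T\sim N(0,kb^2)$, so
$$E_0(dP_T/dP_0)^2\le(1-kb^2/2)^{-n/2}\le e^{nkb^2/2}\le(p'/k)^{k/2}.$$
By the Cauchy–Schwarz inequality, the procedure returns $S'\cup T$ with $P_0$-probability at least $\frac14(p'/k)^{-k/2}$. These probabilities sum to at most $d$, and there are $\binom{p'}k\ge(p'/k)^k$ sets $T$.

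**Part (2).** Let $\kappa=\Gamma\log p/n$ for a large constant $\Gamma$, and let $M=4ne^n$. Take $X_1\sim{\rm Bernoulli}(1/2)$. Independently, let $\xi_2,\dots,\xi_p$ be i.i.d., equal to $1$ and $-1$ with probability $\kappa/2$ each and to $0$ otherwise. Set
$$X_j=X_1+(1-X_1)M\xi_j\quad(j\ge2),\qquad\beta_0=e_1.$$
Then $R^2=1/2$. After normalization, $\Sigma_{1j}=(1+M^2\kappa)^{-1/2}\to0$, so $\lambda\to1$.

To check (S), consider the predictor $\mathbb 1\{\beta X_j+\sigma\epsilon>0\}$, where $\beta=0$ covers the empty model. If $\beta>\sigma/2$, it errs on $\{X_1=0,\ \xi_j=1,\ -1<\epsilon<0\}$. Otherwise it errs on $\{X_1=1,\ -1<\epsilon<-1/2\}$. Its error is thus at least $c\kappa$, which gives (S) for large $\Gamma$.

Fix a small $\eta\le1/20$ and let $Z=\{i:X_{i1}=0\}$. With probability $1-o(1)$, we have $|Z|\ge n/3$, and at least $(1/2-\eta)|Z|$ labels in $Z$ equal one. We claim that, also with probability $1-o(1)$, for every sign $\omega$ and every $E\subset Z$ with $|E|\ge(1/2-\eta)|Z|$, some $j$ satisfies
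$$|\{i\in E:\omega\xi_{ij}=z_i\}|>|\{i\in Z\setminus E:\omega\xi_{ij}=-z_i\}|.\tag{12}$$

Condition on the first column and the labels, and put $m=|Z|\kappa/4$. The two counts are independent binomials. The second has mean at most $(1+2\eta)m$. By Chebyshev's inequality, it is at most $(1+3\eta)m$ with probability at least $1/2$ for large $n$. The first dominates a binomial with mean $m'\in[(1-2\eta)m,m]$.

We use the reverse Chernoff bound of Klein and Young (2015): a binomial with mean $m'$ and success probability at most $1/2$ is at least $(1+x)m'$ with probability at least $e^{-9x^2m'}$, provided $0<x\le1/2$ and $x^2m'\ge3$. Take $x=6\eta$ and note that $(1+6\eta)(1-2\eta)>1+3\eta$. Each column then satisfies (12) with probability at least
$$\tfrac12e^{-324\eta^2m}\ge\tfrac12p^{-1/4},$$
if $\eta$ is small in terms of $\Gamma$. The columns are conditionally independent. The claim therefore fails with probability at most $2^{n+1}\exp\{-(p-1)p^{-1/4}/2\}=o(1)$.

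Fix data with these properties. Except with probability $e^{-cn}$, a draw has $e^{-n}\le|\epsilon_i^*|\le n$ for all $i$, and $\operatorname{sign}(\epsilon_i^*)\ne z_i$ for at least $(1/2-\eta)|Z|$ indices in $Z$. For such a draw, let $(\beta,\sigma)$ be optimal for the model $\{1\}$.

If $(\beta,\sigma)=0$, the empty model ties with $\{1\}$ and is preferred. Otherwise we may assume $|\beta|\ge\sigma e^{-n}/2$, because raising $|\beta|$ to this value changes no prediction. The set $E$ of errors in $Z$ has $|E|\ge(1/2-\eta)|Z|$. Choose $j$ from (12) with $\omega=\operatorname{sign}(\beta)$, and use the same $(\beta,\sigma)$ with column $j$. Predictions can change only at $i\in Z$ with $\xi_{ij}\ne0$. There they become $\omega\xi_{ij}$, since $|\beta|M>\sigma|\epsilon_i^*|$. By (12), the model $\{j\}$ makes strictly fewer errors.

Each draw therefore returns $\tau_0$ with conditional probability at most $e^{-cn}$. A union bound over the $d$ draws completes the proof. ∎
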